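# STOKES-ORDER DISSIPATION AT HIGH REYNOLDS NUMBER BY WEAK BLOWING AND SUCTION IN PLANE FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscous dissipation is minimized over steady plane Navier–Stokes flows past an arbitrary smooth body. The control is a wall-normal velocity with zero net flux and small size $\delta$. For viscosities $\nu\le\delta^m$, with a fixed exponent $m$, the least dissipation is shown to lie between $c\nu$ and $C\nu/\delta$. For fixed $\delta$ it therefore has the Stokes order $\nu$, far below the boundary layer order $\nu^{1/2}$. The flows that give the upper bound have exponentially small drag. Among flows near potential flow with bounded speed and bounded total vorticity, the factor $1/\delta$ is sharp. In the same class, a solid arc of wall along which the potential speed varies forces a dissipation of at least $c\nu^{1/2}$.

**Key words.** optimal control, Navier–Stokes equations, boundary control, drag reduction, high Reynolds number, exterior domains

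**AMS subject classifications.** 35Q30, 76D05, 76D10, 76D55, 49J20

## 1. Introduction.

Gunzburger, Hou, and Svobodny [7] proposed to reduce drag by choosing the velocity on the surface of a body so as to minimize the rate of viscous dissipation. Working in a bounded domain, they proved that an optimal control exists and derived a minimum principle. They had in mind blowing and suction of small amplitude on an aerodynamic body. Optimality conditions do not say how much such a control can save. We determine the order of the optimal value at high Reynolds number for plane flow.

Let $\Omega\subset R^2$ be the exterior of a $C^\infty$ Jordan curve $\Gamma$. The state equations are

$$-\nu\Delta u+u\cdot\nabla u+\nabla p=0,\quad \operatorname{div}u=0\ \text{ in }\Omega,\qquad u|_\Gamma=g,\qquad u\to e_1\ \text{ as }|x|\to\infty, \tag{1.1}$$

and the cost is

$$J(u)=\frac\nu2\int_\Omega|\nabla u+\nabla u^T|^2\,dx .$$

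Drag alone would be a poor cost, because jets can produce thrust. The dissipation accounts for the work of the pumps as well as the work of towing.

Formal boundary layer theory [15] suggests the following picture. Suction of speed $\delta\gg\nu^{1/2}$ keeps the layer attached, thins it to width $\nu/\delta$, and dissipates energy at a rate of order $\delta$. The best that suction offers is then Prandtl's order $\nu^{1/2}$. The Stokes order $\nu$ requires a flow with no viscous layer at all. Large controls achieve this trivially: the gradient of a harmonic function that is constant on $\Gamma$ solves (1.1) and is normal to the wall. But the wall speed is then comparable to the speed of the stream.

We prove that arbitrarily weak normal controls with zero net flux also achieve the Stokes order, for every smooth body. Fluid is blown out where the outer flow accelerates. The pressure gradient brings it up to speed and then back to rest, and it is sucked in again. This thin cushion is essentially inviscid, satisfies the no-slip condition, and leaves only an exponentially weak wake. We also prove lower bounds. For attached flows with bounded speed and total vorticity, they show that the dependence on the amplitude is sharp, and that a fixed array of holes cannot match distributed control.

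Minimization of dissipation or power for a circular cylinder has been studied numerically in [14] and, for tangential wall motion, in [16]. See [11] for optimal transpiration against vortex shedding. Rigorous steady boundary layer theory includes flow along a plate [8], [9] and flow in a half-plane with strong suction [12]. Without control, even the solvability of (1.1) at large Reynolds number is a long-standing problem; see [6]. We know of no earlier determination of the order of the optimal value for small normal controls.

Several ideas are borrowed. Inviscid layers of injected fluid were studied by Cole and Aroesty [3]. Near a stagnation point our leading profile is the classical one for strong injection [15], recently justified for the Prandtl equations by Gao and Zhao [5]. The linear vorticity law in the cushion is that of the Lamb–Chaplygin dipole [13]. Resonances are avoided by selecting the small parameter, as in Malchiodi and Montenegro [10]. As is usual in controllability theory, we solve a different boundary value problem and read off the control as a trace. Theorem 3 is in the spirit of Amick's observation [1] that an $H^1$ Euler flow has constant pressure on a no-slip wall.

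### 1.1. Notation.

The origin lies inside the body. We fix a disc $B$ centered at the origin such that $\frac14B$ contains the body, and put $\Omega_B=\Omega\cap B$. We write $a^\perp=(a_2,-a_1)$, $\nabla^\perp=(\partial_2,-\partial_1)$, and $\operatorname{curl}=\nabla^\perp\cdot$. Thus $u=\nabla^\perp\psi$ has vorticity $\omega=\Delta\psi$, and

$$u\cdot\nabla u=\tfrac12\nabla|u|^2+\omega u^\perp,\qquad \Delta u=\nabla^\perp\omega. \tag{1.2}$$

The norm of $L^q$ is $\|\cdot\|_q$. We fix a smooth even function $0\le\beta\le1$, supported in $(-2,2)$, with $\beta=1$ on $[-1,1]$.

Let $s\in R/\ell Z$ be clockwise arclength on $\Gamma$, let $n$ be the unit normal into the fluid, and let $y$ be the distance from $\Gamma$. Near $\Gamma$ the metric is $(1+\kappa y)^2ds^2+dy^2$, where $\kappa$ is the curvature. For $u=\nabla^\perp\psi$ we have

$$(1+\kappa y)\,u\cdot\nabla\Theta=\psi_y\Theta_s-\psi_s\Theta_y . \tag{1.3}$$

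On $\Gamma$ the tangential velocity is $\psi_y$ and the normal velocity is $-\psi_s$.

Let $Z=x_1+ix_2+O(1)$ map $\Omega$ conformally onto $\{|Z|>R_0\}$. Fix $\gamma$ with $|\gamma|<2R_0$; for instance, $\gamma=0$. The potential flow with circulation $2\pi\gamma$ is

$$u_\gamma=\nabla^\perp\psi_\gamma,\qquad \psi_\gamma=\operatorname{Im}(Z+R_0^2/Z)+\gamma\log(|Z|/R_0).$$

Its slip velocity $U=\partial_n\psi_\gamma=|Z'|(2\sin\arg Z+\gamma/R_0)$ has exactly two zeros on $\Gamma$, both simple. Unless stated otherwise, positive constants $c$ and $C$ depend only on $\Gamma$, $\gamma$, and $B$.

## 2. The optimization problem: weak blowing and suction.

**Definition 1.** A *flow* is a solution of (1.1) that is smooth in $\Omega$, has $\nabla u\in L^2(\Omega)$, and tends to $e_1$ uniformly. The *force* on the body is

$$\mathcal F=\oint\big(-pI+\nu(\nabla u+\nabla u^T)-u\otimes u\big)n\,ds,$$

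where the integral is taken over any circle around the body, with outward normal $n$. The *drag* is $\mathcal F\cdot e_1$.

**Definition 2.** The *control set* is the closed convex subset of $H^{1/2}(\Gamma)$ given by

$$\mathcal U_\delta=\Big\{g:\ g=(g\cdot n)n,\quad \int_\Gamma g\cdot n\,ds=0,\quad \|g\|_\infty+\|g\|_{H^{1/2}}\le\delta\Big\}.$$

The *optimal value* $J^*(\nu,\delta)$ is the infimum of $J$ over all flows with $g\in\mathcal U_\delta$.

**Theorem 1.** *There are $\delta_0>0$ and $m\ge2$, depending on $\Gamma$ and $\gamma$, with the following property. For $0<\delta\le\delta_0$ and $0<\nu\le\delta^m$ there is a flow with $g\in\mathcal U_\delta$ such that*

(a) $J(u)\le C\nu/\delta$;

(b) $|\mathcal F-2\pi\gamma e_2|\le\exp(-\delta^m/\nu)$;

(c) $\|u\|_\infty+\|\operatorname{curl}u\|_{L^1(\Omega_B)}\le C$ *and* $\|u-u_\gamma\|_{L^2(\Omega_B)}\le C\delta^{1/2}$;

(d) $\|g\cdot n-\varepsilon U'\|_\infty\le C\delta^{7/4}$ *for some* $\varepsilon\in[c\delta,\delta]$.

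**Theorem 2.** *If $\delta_0$ is small enough, every flow with $\nu\le1$ and $\|g\|_{H^{1/2}}\le\delta_0$ satisfies $J(u)\ge c\nu$. Consequently,*

$$c\,\nu\le J^*(\nu,\delta)\le C\,\nu/\delta\qquad\text{for }0<\delta\le\delta_0,\quad 0<\nu\le\delta^m .$$

The next result concerns flows that stay near potential flow. It restricts the control only on one arc, and there it need not be normal.

**Theorem 3.** *Let $I\subset\Gamma$ be an open arc on which $|U|$ is not constant. There are $\theta,c>0$, depending also on $I$, with the following property. Suppose that $0<\nu\le\theta$, $0\le\delta\le\theta$, and that a flow satisfies*

$$\|u-u_\gamma\|_{L^2(\Omega_B)}\le\theta,\qquad |g|\le\delta\ \text{ on }I .$$

*Then*

$$J(u)\ge c\,\nu\,(\delta+\nu^{3/8})^{-2/3}. \tag{2.1}$$

*If in addition $\|u\|_{L^\infty(\Omega_B)}+\|\operatorname{curl}u\|_{L^1(\Omega_B)}\le M$, then, with $c_M>0$ depending also on $M$,*

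$$J(u)\ge \frac{c_M\,\nu}{\delta+\nu^{1/2}}. \tag{2.2}$$

Theorem 1 is proved in §§3 and 4, and Theorems 2 and 3 in §5.

## 3. An inviscid cushion.

Let $\varepsilon>0$ be small. Put

$$h(s)=1+\frac{\varepsilon\kappa(s)}{\pi},\qquad N=\frac{y}{\varepsilon h(s)},\qquad A=\{0<N<\pi/2\},\qquad \Sigma=\{N=\pi/2\}.$$

The coordinates $(s,N)$ identify the layer $A$ with the fixed strip $S=(R/\ell Z)\times(0,\pi/2)$. For smooth functions on $S$ or on a curve, $O(\varepsilon^j)$ refers to every $C^i$ norm. The letter $K$ denotes any positive quantity bounded by a fixed power of $1/\varepsilon$. The basic operator is

$$L=\Delta+\varepsilon^{-2}1_A .$$

### 3.1. An approximate solution.

**Lemma 3.1.** *There is $\psi^a\in C^1(\overline\Omega)$, smooth on each side of $\Sigma$, with $\partial_n\psi^a=0$ on $\Gamma$, such that the following hold.*

(a) *Outside $A$, the function $\psi^a-\psi_\gamma$ is harmonic, and it and its gradient are bounded by $C\varepsilon$.*

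(b) *In $A$ we have $\psi^a=\varepsilon\Psi$, where*

$$\Psi=-U_\varepsilon(s)\big(\cos N+\varepsilon\kappa(s)k(N)\big)+O(\varepsilon^2).$$

*Here $U_\varepsilon=U+O(\varepsilon)$, and $k$ is a fixed smooth function with $k'(0)=k(\pi/2)=0$.*

(c) *The residual $r=L\psi^a$ is $O(\varepsilon^4)$ in $A$.*

*Proof.* In $A$ we have $\varepsilon^2\Delta=\partial_N^2+\varepsilon P_\varepsilon$, and on $\Sigma$ we have $\varepsilon\partial_n=\partial_N+\varepsilon Q_\varepsilon$. The coefficients of $P_\varepsilon$ and $Q_\varepsilon$ are smooth up to $\varepsilon=0$, and

$$P_0=\kappa\Big(\partial_N-\frac2\pi\partial_N^2\Big),\qquad Q_0=-\frac\kappa\pi\partial_N .$$

Extend $\varepsilon\Psi$ harmonically outside $\Sigma$ so that it differs from $\psi_\gamma$ by a bounded function. The outer normal derivative on $\Sigma$ is then $U_\varepsilon-\varepsilon\Lambda_\varepsilon\Psi$. Here $U_\varepsilon=U+O(\varepsilon)$ is the slip velocity of the potential flow past $\Sigma$. The operator $\Lambda_\varepsilon$ is the exterior Dirichlet-to-Neumann map, which is bounded from $C^{i+2}$ to $C^i$ uniformly in $\varepsilon$.

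Start from $\Psi^0=0$ and solve

$$(\partial_N^2+1)\Psi^{j+1}=-\varepsilon P_\varepsilon\Psi^j,\qquad \Psi^{j+1}_N|_{N=0}=0,\qquad \Psi^{j+1}_N|_{N=\pi/2}=U_\varepsilon-\varepsilon(\Lambda_\varepsilon+Q_\varepsilon)\Psi^j .$$

These problems are uniquely solvable, since the Neumann eigenvalues on $(0,\pi/2)$ are $0,4,16,\dots$. By induction, $\Psi^{j+1}-\Psi^j=O(\varepsilon^j)$.

We have $\Psi^1=-U_\varepsilon\cos N$ and $\Psi^2-\Psi^1=-\varepsilon\kappa U_\varepsilon k+O(\varepsilon^2)$, where

$$k''+k=\sin N-\tfrac2\pi\cos N,\qquad k'(0)=0,\qquad k'(\pi/2)=-1/\pi .$$

Multiplying by $\cos N$ and integrating gives $k(\pi/2)=\frac12-\frac12=0$. This cancellation is the reason for our choice of $h$.

The function $\Psi^5$ satisfies $(\varepsilon^2\Delta+1)\Psi^5=O(\varepsilon^5)$, and the normal derivatives on $\Sigma$ match up to $O(\varepsilon^5)$. Remove the mismatch by adding $N^2(N-\pi/2)$ times an $O(\varepsilon^5)$ function of $s$. This gives (b) and (c). Part (a) holds because $\psi^a-\psi_\gamma=O(\varepsilon)$ on $\Sigma$. $\square$

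Since $|k|\le C\cos N$, we obtain

$$\tfrac12|U_\varepsilon|\cos N-C\varepsilon^2\le|\Psi|\le2|U_\varepsilon|\cos N+C\varepsilon^2 . \tag{3.1}$$

### 3.2. Avoiding resonance.

The layer carries stationary waves of length comparable to $\varepsilon$, so $L$ need not be invertible. We select $\varepsilon$ to avoid this. Fix $q=21/20$.

**Lemma 3.2.** *For every small $\varepsilon_0$ there is $\varepsilon\in[\varepsilon_0/2,\varepsilon_0]$ with the following property. For each $R\in L^q(\Omega)$ supported in $\overline B$, the problem $L\phi=R$, $\partial_n\phi|_\Gamma=0$ has a unique bounded solution $\phi=L^{-1}R$, and $\|\phi\|_\infty\le C\varepsilon^{-2}\|R\|_q$. If $R$ is supported in $\overline A$, then*

$$\|\phi\|_\infty\le C\varepsilon^{-1/2}\|R\|_q . \tag{3.2}$$

*Proof. Step 1: comparison with a flat layer.* Let $\mathcal H=\{\phi\in H^1_{\rm loc}(\overline\Omega):\nabla\phi\in L^2\}$, and define

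$$\mathfrak a(\phi)=\varepsilon\int_\Omega|\nabla\phi|^2,\qquad \mathfrak b(\phi)=\varepsilon^{-1}\int_A\phi^2,\qquad \|\phi\|^2=\mathfrak a(\phi)+\mathfrak b(\phi).$$

The space $\mathcal H$ is the sum of the functions that vanish in $A$ and the functions that are bounded and harmonic outside $A$. The two summands are orthogonal for both forms. We identify the second with $H^1(S)$. On it, with $f=\phi(\cdot,\pi/2)$, define

$$T(\phi)=\varepsilon^2\int_S\phi_s^2+\varepsilon\langle|D_s|f,f\rangle,\qquad \mathfrak a^0(\phi)=\int_S\phi_N^2+T(\phi),\qquad \mathfrak b^0(\phi)=\int_S\phi^2 .$$

We claim that $d=\mathfrak a-\mathfrak a^0$ and $d=\mathfrak b-\mathfrak b^0$ satisfy

$$|d(\phi)|+\varepsilon|\partial_\varepsilon d(\phi)|\le C\varepsilon\,(\mathfrak a^0+\mathfrak b^0)(\phi). \tag{3.3}$$

The integrals over $A$ are quadratic forms in $(\phi,\phi_N,\varepsilon\phi_s)$. Their coefficients are smooth in $\varepsilon$ and take the flat values at $\varepsilon=0$. So their contribution satisfies (3.3).

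Let $E_\varepsilon(f)$ be the Dirichlet integral of the harmonic extension of $f$ outside $\Sigma$. Pull it back to $\Omega$ by $y\mapsto y+\frac\pi2\varepsilon h\beta(y/y_0)$, with $y_0$ small and fixed. The resulting coefficients are smooth in $\varepsilon$, so $|E_\varepsilon-E_0|\le C\varepsilon E_0$ and $|\partial_\varepsilon E_\varepsilon|\le CE_0$. Finally, $E_0(f)=\langle\Lambda_0f,f\rangle$. The operator $\Lambda_0$ is a classical pseudodifferential operator with principal symbol $|\xi|$ [17, Chap. 7], so $\Lambda_0-|D_s|$ is bounded on $L^2$. Since $\|f\|_2^2\le C\int_S(\phi_N^2+\phi^2)$, (3.3) follows.

The flat forms split into Fourier modes $\phi_j(N)e^{2\pi ijs/\ell}$. With $t=t_j=2\pi\varepsilon|j|/\ell$, the form $\mathfrak a^0$ on the $j$th mode is $\ell$ times

$$\int_0^{\pi/2}(|z'|^2+t^2|z|^2)\,dN+t|z(\pi/2)|^2 .$$

Let $\lambda_1(t)\le\lambda_2(t)\le\cdots$ be the eigenvalues of this form in $L^2(0,\pi/2)$. Then $\lambda_2\ge4$, $\lambda_1(0)=0$, and $\lambda_1(t)-t^2$ is continuous and nondecreasing. Hence $\lambda_1(t_*)=1$ for exactly one $t_*\in(0,1]$, and

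$$\frac{|\lambda_i(t)-1|}{\lambda_i(t)+1}\ge c\min(1,|t-t_*|)\qquad\text{for all }i. \tag{3.4}$$

*Step 2: a spectral gap.* Let $\mu_1(\varepsilon)\le\mu_2(\varepsilon)\le\cdots$ be the eigenvalues of $\mathfrak a$ relative to $\mathfrak b$ on $H^1(S)$. By (3.3), the min-max principle, and $\lambda_1(t)\ge t^2$, at most $C/\varepsilon$ of them are $\le2$.

Let $\phi$ be an eigenfunction with $\mathfrak b(\phi)=1$ and eigenvalue $\mu\in[\frac12,2]$. Let $\bar\phi(s)$ be its mean in $N$. Poincaré's inequality gives $4\int_S(\phi-\bar\phi)^2\le\int_S\phi_N^2\le2+C\varepsilon$. Hence $\int_S\bar\phi^2\ge\frac12-C\varepsilon$. Also $T(\bar\phi)\le C$. Testing the eigenvalue equation with $\bar\phi$ yields

$$T(\phi,\bar\phi)=\mu\int_S\bar\phi^2+O(\varepsilon)\ge\tfrac15 .$$

By the Cauchy–Schwarz inequality, $T(\phi)\ge c$.

Each $\mu_j$ is locally Lipschitz in $\varepsilon$. At a point of differentiability, $\mu_j'=(\partial_\varepsilon\mathfrak a-\mu_j\partial_\varepsilon\mathfrak b)(\phi)$ for some normalized eigenfunction $\phi$. Since $\varepsilon\partial_\varepsilon\mathfrak a^0\ge T$, we get $\varepsilon\mu_j'\ge c$ almost everywhere on the set where $\mu_j\in[\frac12,2]$.

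So for $\tau<\frac12$, each $\mu_j$ lies within $\tau$ of $1$ on a subset of $[\varepsilon_0/2,\varepsilon_0]$ of measure at most $C\tau\varepsilon_0$. Only $C/\varepsilon_0$ indices are involved. Taking $\tau$ to be a small multiple of $\varepsilon_0$, we find $\varepsilon$ with $|\mu_j-1|\ge c\varepsilon$ for all $j$.

*Step 3: solvability.* Bounded solutions of our problem are exactly the solutions in $\mathcal H$ of

$$(\mathfrak b-\mathfrak a)(\phi,\chi)=\varepsilon\int R\chi\qquad\forall\chi\in\mathcal H .$$

We have $\|\chi\|_{H^1(\Omega\cap2B)}\le C\varepsilon^{-1/2}\|\chi\|$. By Sobolev's inequality, the right side is at most $C\varrho\|\chi\|$, where $\varrho=\varepsilon^{1/2}\|R\|_q$. The gap gives a unique solution, with $\|\phi\|\le C\varrho/\varepsilon$. In particular $\|\phi\|_{L^2(A)}\le C\|R\|_q$. Elliptic estimates then give

$$\|\phi\|_{C^{2/21}(\overline{\Omega_B})}\le C\|\phi\|_{W^{2,q}(\Omega_B)}\le C\varepsilon^{-2}\|R\|_q . \tag{3.5}$$

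The maximum principle extends the supremum bound to $\Omega$.

*Step 4: proof of* (3.2). Now $\phi$ is harmonic outside $A$. By (3.3) and $\|\phi\|\le C\varrho/\varepsilon$, we have $|(\mathfrak b^0-\mathfrak a^0)(\phi,\chi)|\le C\varrho\|\chi\|$ for $\chi\in H^1(S)$. Put $w_j=\varepsilon+\min(1,|t_j-t_*|)$. Then (3.4) and the bound on $\|\phi\|$ give

$$\sum_jw_j^2\int_0^{\pi/2}\big(|\phi_j'|^2+(1+t_j^2)|\phi_j|^2\big)dN\le C\varrho^2 .$$

The integral is at least $c(1+t_j)\sup|\phi_j|^2$. With $j_0=\varepsilon^{-21}$, it follows that

$$\sum_{|j|\le j_0}\sup|\phi_j|\le C\varrho\Big(\sum_{|j|\le j_0}\frac1{w_j^2(1+t_j)}\Big)^{1/2}\le C\varrho\,(\varepsilon^{-2}+\varepsilon^{-1}\log j_0)^{1/2}\le\frac{C\varrho}\varepsilon .$$

By (3.5), the remainder of the Fourier series is uniformly bounded by

$$Cj_0^{-2/21}(\log j_0)\,\varepsilon^{-2}\|R\|_q\le C\log(1/\varepsilon)\|R\|_q .$$

This proves (3.2) in $A$. The maximum principle gives it in $\Omega$. $\square$

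### 3.3. Existence of the Euler flow.

From now on, $\varepsilon$ is given by Lemma 3.2. Put

$$\eta=\varepsilon^{11/4},\qquad G(t)=\varepsilon^{-2}t\,\beta(t/\eta),\qquad F(t)=G(t)-\varepsilon^{-2}t .$$

Thus $F=0$ on $[-\eta,\eta]$. This will separate the vorticity from the streamlines that escape to infinity.

**Proposition 3.3.** *There is $\psi_E\in C^\infty(\overline\Omega)$ with $\Delta\psi_E=1_AF(\psi_E)$ and $\partial_n\psi_E|_\Gamma=0$, such that the following hold.*

(a) *We have $|\psi_E-\psi^a|\le\eta/20$ and $|\nabla(\psi_E-\psi^a)|\le C\varepsilon^{7/4}$ in $\Omega$, and $|\psi_E|\le\eta/10$ on $\Sigma$.*

(b) *We have $\|\partial_s\psi_E\|_{C^{3/4}(\Gamma)}\le C\varepsilon$, $|\nabla\psi_E|\le C$, $|D^2\psi_E|\le K$, and $\int_\Omega|D^2\psi_E|^2\le C/\varepsilon$.*

(c) *Let $L_E=\Delta-1_AF'(\psi_E)$ and $\alpha=1/13$. For $R\in C^\alpha(\overline\Omega)$ supported in $\overline B$, the problem $L_E\phi=R$, $\partial_n\phi|_\Gamma=0$ has a unique bounded solution, and $\|\phi\|_{C^{2,\alpha}(\overline\Omega)}\le K\|R\|_{C^\alpha}$.*

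*Proof.* For $\psi_E=\psi^a+\phi$ the equation reads

$$\phi=L^{-1}\big(1_AG(\psi^a+\phi)-r\big).$$

We solve it in the ball $\|\phi\|_\infty\le\eta/20$. There the nonlinear term is supported in $W=\{x\in\overline A:|\psi^a|\le3\eta\}$. By (3.1),

$$|U_\varepsilon|\cos N\le7\varepsilon^{7/4}\quad\text{in }W. \tag{3.6}$$

The zeros of $U_\varepsilon$ are uniformly simple. Therefore

$$|W|\le C\varepsilon\int_0^{\pi/2}\min\Big(1,\frac{\varepsilon^{7/4}}{\cos N}\Big)dN\le C\eta\log\frac1\varepsilon .$$

We have $|G|\le2\varepsilon^{-2}\eta$ and $|G'|\le C\varepsilon^{-2}$. By (3.2), the Lipschitz constant of the map is at most $C\varepsilon^{-5/2}|W|^{1/q}$. This tends to zero, since $\frac{11}4\cdot\frac{20}{21}>\frac52$. The values of the map are bounded by $o(\eta)+C\varepsilon^{7/2}=o(\eta)$. So it has a fixed point.

By (3.1), $|\psi^a|\le C\varepsilon^3$ on $\Sigma$. Hence $|\psi_E|\le\eta/10$ there, $F(\psi_E)$ vanishes near $\Sigma$, and $\psi_E$ is smooth.

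Next, $|\Delta\phi|\le C\eta\varepsilon^{-2}$. Elliptic estimates on balls of radius $\varepsilon$ give $|\nabla\phi|\le C\eta/\varepsilon$ and $[\nabla\phi]_{C^{3/4}}\le C\eta\varepsilon^{-7/4}=C\varepsilon$. This proves (a) and the first two bounds in (b). The third follows from Schauder estimates.

Since $|\Delta\psi_E|\le C\varepsilon^{-1}1_A$, we have $\|\Delta\psi_E\|_2^2\le C/\varepsilon$. The $H^2$ estimate for the Neumann problem then gives the last bound in (b) on $\Omega_B$. Outside $B$, the bounded harmonic field $\nabla\psi_E$ has gradient $O(|x|^{-2})$.

Finally, $L_E=L-1_AG'(\psi_E)$, and the map $\phi\mapsto L^{-1}(1_AG'(\psi_E)\phi)$ has norm $o(1)$ in $L^\infty$. A Neumann series and Schauder estimates prove (c). $\square$

Closed streamlines would constrain the vorticity in the inviscid limit [2]. The next lemma excludes them from the rotational region, in a form that is stable under perturbation. We say that $\psi\in C^2(\overline A)$ is *close to* $\psi_E$ if $\partial_n\psi=0$ on $\Gamma$ and $\|\psi-\psi_E\|_{C^2(\overline A)}\le\varepsilon^3$.

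**Lemma 3.4.** *There is $\Theta\ge0$ with $\|\Theta\|_{C^2(\overline A)}\le C$ such that, whenever $\psi$ is close to $\psi_E$ and $u=\nabla^\perp\psi$, we have in $\overline A$*

$$u\cdot\nabla\Theta\ge c\varepsilon^{5/2}y\ \text{ where }|\psi|\ge\eta/4,\qquad u\cdot\nabla\Theta\ge c\varepsilon^{5/2}\ \text{ where }\eta/4\le|\psi|\le\eta .$$

*Proof.* Since $U$ changes sign, there is a periodic function $\Phi$ with $\Phi'=\sigma U_\varepsilon$, where $\sigma\ge c$ is bounded in $C^2$. Fix a smooth function $0\le\rho(s)\le1$ that equals $1$ near the zeros of $U$ and is supported where $|U'|\ge c$. Put

$$\Theta=\Phi(s)+\varepsilon\rho(s)U_\varepsilon'(s)\,y+\text{const},\qquad V=|U_\varepsilon(s)| .$$

Then $\Theta_s=\sigma U_\varepsilon+O(\varepsilon^2)$ and $\Theta_y=\varepsilon\rho U_\varepsilon'$. Let $\phi=\psi_E-\psi^a$. In the coordinates $(s,y)$, Lemma 3.1 and Proposition 3.3 give the pointwise estimates

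$$\partial_y\psi_E=U_\varepsilon\sin N\,(1+O(\varepsilon))+O(\varepsilon^2N)+\phi_y,\qquad \partial_s\psi_E=-\varepsilon U_\varepsilon'\cos N+O(\varepsilon^{7/4}),$$

with $|\phi_y|\le C\varepsilon^{7/4}$. In particular,

$$-\partial_s\psi_E\,\Theta_y\ge\rho\,(c\varepsilon^2\cos N-C\varepsilon^{11/4}).$$

We claim that, with $u_E=\nabla^\perp\psi_E$,

$$u_E\cdot\nabla\Theta\ge c\varepsilon^{5/2}(N+\rho)\qquad\text{where }|\psi_E|\ge\eta/5. \tag{3.7}$$

Suppose first that $V(s_0)\ge\varepsilon$. By (3.6), the box $|s-s_0|\le c\varepsilon$, $N\le\pi/4$ does not meet $W$. So $\varepsilon^2\Delta\phi+\phi=-\varepsilon^2r$ in this box. Rescaled Schauder estimates give $|D^2\phi|\le C\eta\varepsilon^{-2}$ for $s=s_0$, $N\le\pi/8$. Since $\phi_y=0$ on $\Gamma$, we get $|\phi_y|\le C\varepsilon^{7/4}N$ for $s=s_0$ and all $N$. Hence $\partial_y\psi_E=U_\varepsilon\sin N\,(1+o(1))$, and $\partial_y\psi_E\,\Theta_s\ge c\varepsilon^2\sin N$. With (1.3), this proves (3.7) in this case.

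Suppose next that $V\le\varepsilon$. Then $\rho=1$, and

$$u_E\cdot\nabla\Theta\ge c\,(V^2\sin N+\varepsilon^2\cos N)-C\varepsilon^{11/4}.$$

If $N\le\pi/4$, the right side is at least $c\varepsilon^2$. If $N\ge\pi/4$, we use that $|\psi_E|\ge\eta/5$ implies $V\cos N\ge c\varepsilon^{7/4}$, by (3.1). The expression in parentheses is then at least $c(V^2+\varepsilon^{15/4}/V)\ge c\varepsilon^{5/2}$. This proves (3.7).

If $\psi$ is close to $\psi_E$, then $|\partial_y(\psi-\psi_E)|\le\varepsilon^3y$. So replacing $u_E$ by $u$ changes the left side of (3.7) by at most $C\varepsilon^4(N+\rho)$. Also, $|\psi|\ge\eta/4$ implies $|\psi_E|\ge\eta/5$. The first assertion follows, since $N\ge y$. Points with $|\psi|\le\eta$ lie in $W$, where (3.6) forces $\rho=1$ or $N\ge1$. This gives the second assertion. $\square$

## 4. The viscous flow.

We impose the no-slip condition and a condition on the wall vorticity, and leave the normal velocity free. Throughout this section $\nu\le\varepsilon^{m_0}$. The exponent $m_0\ge18$ is chosen so large that each of the finitely many quantities $K\nu^a$, $a>0$, occurring below is small. We write

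$$\mathcal E=\exp(-\varepsilon^9/\nu)\le\exp(-\nu^{-1/2}).$$

### 4.1. The vorticity in the cushion.

**Lemma 4.1.** *Let $\psi$ be close to $\psi_E$, let $u=\nabla^\perp\psi$, and let $\tilde\omega$ solve*

$$u\cdot\nabla\tilde\omega=\nu\Delta\tilde\omega\ \text{ in }A,\qquad \tilde\omega=F(\psi)\ \text{ on }\partial A .$$

*Then*

$$|\tilde\omega|+\nu|\nabla\tilde\omega|\le K\mathcal E\quad\text{where }|\psi|\le\eta/2, \tag{4.1}$$

$$\|\nabla(\tilde\omega-F(\psi))\|_{L^{13/6}(A)}\le K\nu^{1/13}. \tag{4.2}$$

*Proof.* The maximum principle gives $|\tilde\omega|\le M_0:=\sup_A|F(\psi)|\le C/\varepsilon$. On the set $\{\eta/2<|\psi|<\eta\}$ define

$$H_+=\varepsilon^6(|\psi|-\eta)+\varepsilon^9\Theta,\qquad H_-=\varepsilon^6(\eta/2-|\psi|)+\varepsilon^9\Theta .$$

By Lemma 3.4 and $u\cdot\nabla\psi=0$, both functions satisfy

$$u\cdot\nabla H-|\nabla H|^2-\nu\Delta H\ge c\varepsilon^{23/2}-C\varepsilon^{12}-K\nu>0 .$$

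So $M_0(e^{H_+/\nu}+e^{H_-/\nu})$ is a supersolution. It dominates $|\tilde\omega|$ on the boundary of the set, because $\tilde\omega=0$ at points of $\partial A$ where $|\psi|\le\eta$.

Where $|\psi|=3\eta/4$, we have $H_\pm\le-\frac14\varepsilon^{35/4}+C\varepsilon^9\le-\varepsilon^9$. Hence $|\tilde\omega|\le2M_0\mathcal E$ there. By the maximum principle, the same bound holds wherever $|\psi|\le3\eta/4$. Interior and boundary estimates on balls of radius $\nu$ give (4.1).

The function $z=\tilde\omega-F(\psi)$ vanishes on $\partial A$ and satisfies

$$u\cdot\nabla z-\nu\Delta z=\nu\Delta F(\psi),\qquad |\Delta F(\psi)|\le K .$$

Estimates on balls of radius $\nu$ give $|\nabla z|\le K/\nu$. Multiplication by $z$ gives

$$\|\nabla z\|_2^2\le K\|z\|_2, \tag{4.3}$$

and so $\|\nabla z\|_2\le K$.

Next let $\chi_1=1-\beta(4\psi/\eta)$, and multiply $u\cdot\nabla z=\nu\Delta\tilde\omega$ by $z\Theta\chi_1$. Since $u\cdot\nabla\chi_1=0$, we get

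$$\frac12\int_Az^2\chi_1\,u\cdot\nabla\Theta=\nu\int_A\nabla\tilde\omega\cdot\nabla(z\Theta\chi_1)\le K\nu .$$

Lemma 3.4 and (4.1) now imply $\int_Ayz^2\le K\nu$. Split $A$ at $y=\nu^{1/3}$ and use Poincaré's inequality in the lower part. This gives $\|z\|_2^2\le K\nu^{2/3}$. By (4.3), $\|\nabla z\|_2^2\le K\nu^{1/3}$. Therefore

$$\int_A|\nabla z|^{13/6}\le(K/\nu)^{1/6}K\nu^{1/3}\le K\nu^{1/6},$$

which is (4.2). $\square$

### 4.2. The wake.

We use the following result on the Oseen system [4, Theorem VII.4.1], in dimension $2$ with exponent $6/5$, after rescaling. For $f\in L^{6/5}(R^2)$, the system $\partial_1v-\nu\Delta v+\nabla p=f$, $\operatorname{div}v=0$ has a solution $v=\mathcal Of$, linear in $f$, with

$$\nu^{1/3}\|v\|_6+\|v_2\|_3+\|\partial_1v\|_{6/5}+\nu^{2/3}\|\nabla v\|_2+\nu\|D^2v\|_{6/5}\le C\|f\|_{6/5}. \tag{4.4}$$

By the Fourier transform, $\operatorname{curl}\mathcal Of$ is the only $L^2$ solution of $\partial_1w-\nu\Delta w=\operatorname{curl}f$.

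Let $X$ be the space of divergence-free fields on $R^2$ with finite norm

$$\|v\|_X=\|v\|_6+\|v_2\|_3+\|\partial_1v\|_{6/5}+\|\nabla v\|_{H^2}.$$

This space is separable and reflexive, it embeds in $C^{1,\alpha}$, and its elements tend to zero at infinity. Let $Y=L^{6/5}\cap H^1$. Writing $v\cdot\nabla v=v_1\partial_1v+v_2\partial_2v$, we see that $\|v\cdot\nabla v\|_Y\le C\|v\|_X^2$.

**Lemma 4.2.** *Let $b$ be a continuous divergence-free field on $R^2$ with $|b|\le C/(1+|x|)$, and let $\nu$ be small. For each $f\in Y$ there is a unique $v\in X$ such that $w=\operatorname{curl}v$ satisfies*

$$(e_1+b)\cdot\nabla w-\nu\Delta w=\operatorname{curl}f .$$

*Moreover, $\|v\|_X\le C\nu^{-6}\|f\|_Y$.*

*Proof.* Since $b\cdot\nabla w=\operatorname{curl}(wb^\perp)$, we seek $v=\mathcal O\tilde f$ with

$$\tilde f+b^\perp\operatorname{curl}\mathcal O\tilde f=f .$$

The second term is a compact operator on $L^{6/5}$. This follows from (4.4), Rellich's theorem, and $b\in L^3\cap L^\infty$.

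For any solution, $w\in L^2$ and $\partial_1w-\nu\Delta w\in H^{-1}$. So $w\in H^1$, and then $w\in H^2$. Multiplying the equation by $w$ gives

$$\nu\|\nabla w\|_2\le\|f\|_2 .$$

If $f=0$, it follows that $w=0$ and $\tilde f=0$. The Fredholm alternative therefore gives existence. The same energy estimate gives uniqueness in $X$.

Write $b=\nabla^\perp\varphi$ with $|\varphi|\le C\log(1+|x|)$. Put $\varphi_1=\beta(\nu^3|x|)\varphi$ and $b_2=b-\nabla^\perp\varphi_1$. Then $\|\varphi_1\|_3\le C\nu^{-3}$ and $\|b_2\|_3\le C\nu\log(1/\nu)$. Also,

$$b\cdot\nabla w=\operatorname{curl}(\varphi_1\nabla w+wb_2^\perp).$$

By (4.4) and Hölder's inequality,

$$\|w\|_2\le C\nu^{-2/3}\big(\|f\|_{6/5}+\nu^{-4}\|f\|_2+\nu\log(1/\nu)\|w\|_2\big).$$

Hence $\|w\|_2+\|\tilde f\|_{6/5}\le C\nu^{-5}\|f\|_Y$. The equation gives $\|\Delta w\|_2\le C\nu^{-2}\|f\|_Y$. These bounds and (4.4) complete the proof. $\square$

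### 4.3. Proof of Theorem 1.

Apply Lemma 3.2 with $\varepsilon_0$ equal to a small fixed multiple of $\delta$. If $m$ is large and $\delta_0$ is small, then $\nu\le\delta^m$ implies $\nu\le\varepsilon^{m_0}$. Let

$$\mathcal C=\big\{(\zeta,v)\in W_0^{1,13/6}(A)\times X:\ \|\nabla\zeta\|_{13/6}\le\nu^{1/14},\ \|v\|_X\le\nu^7\big\}.$$

We extend $\zeta$ by zero, so that $\|\zeta\|_{C^\alpha}\le C\nu^{1/14}$. The first three steps define a map $(\zeta,v)\mapsto(\zeta',v')$ on $\mathcal C$.

*Step 1: the stream function.* Write $v=\nabla^\perp\psi_v$ with $\psi_v(0)=0$. Fix a smooth function $\vartheta$ that vanishes in $\frac12B$ and equals $1$ outside $B$. We solve

$$L_E\phi=1_A\big(F(\psi_E+\phi)-F(\psi_E)-F'(\psi_E)\phi\big)+\zeta+\Delta\big((1-\vartheta)\psi_v\big),\qquad \partial_n\phi|_\Gamma=0 .$$

For $|\phi|\le\eta/2$, the nonlinear term vanishes near $\Sigma$. On a ball of radius $\tau\le\eta/2$ in $C^{2,\alpha}$, its Lipschitz constant as a map into $C^\alpha$ is at most $K\tau$. By Proposition 3.3(c) and the contraction principle, there is a unique solution in a ball of radius $1/K$, and

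$$\|\phi\|_{C^{2,\alpha}}\le K\nu^{1/14}\le\varepsilon^3 .$$

Put $\psi=\psi_E+\vartheta\psi_v+\phi$ and $u=\nabla^\perp\psi$. Then $\psi$ is close to $\psi_E$, and

$$\Delta\psi=1_AF(\psi)+\zeta+\operatorname{curl}v\quad\text{in }\Omega. \tag{4.5}$$

Extend $\psi-\psi_v-x_2$ into the body by a fixed linear operator that is bounded in $C^1$. Let $b$ be $\nabla^\perp$ of the extension. Then $u=e_1+b+v$ in $\Omega$. Outside $B$, the function $\psi-\psi_v-\psi_\gamma$ is harmonic and bounded by $C$. Hence $|b|\le C/(1+|x|)$ on $R^2$.

*Step 2: the cushion.* Let $\tilde\omega$ be given by Lemma 4.1. Put $\chi=1-\beta(5\psi_E/\eta)$ in $A$, and $\chi=0$ outside $A$. The function $\chi$ vanishes near $\Sigma$ and equals $1$ where $|\psi|\ge\eta/2$ in $A$. Define

$$\zeta'=\chi\tilde\omega-1_AF(\psi)=\chi\,(\tilde\omega-F(\psi)).$$

By (4.2), $\|\nabla\zeta'\|_{13/6}\le K\nu^{1/13}\le\nu^{1/14}$. By (4.1), the defect

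$$d=(u\cdot\nabla-\nu\Delta)(\chi\tilde\omega)=\tilde\omega\,(u\cdot\nabla\chi-\nu\Delta\chi)-2\nu\nabla\chi\cdot\nabla\tilde\omega$$

is bounded by $K\mathcal E$. Extend $d$ into the body by the constant that makes $\int_Bd=0$. Bogovskii's operator [4, §III.3] then gives $f_0\in H_0^1(B)$, linear in $d$, with $\operatorname{curl}f_0=d$ and $\|f_0\|_Y\le K\mathcal E$.

*Step 3: the wake.* Let $v'$ be given by Lemma 4.2 with $f=-f_0-v\cdot\nabla v$. Then

$$\|v'\|_X\le C\nu^{-6}\big(K\mathcal E+\|v\|_X^2\big)\le\nu^7 . \tag{4.6}$$

So the map takes $\mathcal C$ into itself.

*Step 4: a fixed point.* The set $\mathcal C$ is convex, and it is compact and metrizable in the weak topology. Suppose that $(\zeta_i,v_i)\rightharpoonup(\zeta,v)$ in $\mathcal C$. Then $\zeta_i\to\zeta$ uniformly and $v_i\to v$ in $C^1_{\rm loc}$.

For fixed $\nu$, the corresponding $\phi_i$, $\tilde\omega_i$, and $v_i'$ are bounded in $C^{2,\alpha}$, $W^{2,3}(A)$, and $X$. Along a subsequence they converge in $C^2_{\rm loc}$, in $C^1$, and weakly in $X$, respectively. The limits solve the three problems for $(\zeta,v)$, and these problems have unique solutions. So the map is weakly continuous. The Schauder–Tychonoff theorem gives a fixed point.

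At the fixed point put $w=\operatorname{curl}v$. By (4.5), $\omega=\operatorname{curl}u=\chi\tilde\omega+w$. Since $\operatorname{curl}(v\cdot\nabla v)=v\cdot\nabla w$, we have

$$(e_1+b+v)\cdot\nabla w-\nu\Delta w=-d\quad\text{in }R^2. \tag{4.7}$$

Hence $u\cdot\nabla\omega=\nu\Delta\omega$ in $\Omega$, and $u$ is smooth in $\Omega$.

We must check that the pressure is single-valued. The field $\omega u^\perp-\nu\nabla^\perp\omega$ is curl-free in $\Omega$. Outside $B$ it coincides with

$$w(e_1+b+v)^\perp-\nu\nabla^\perp w+f_0,$$

which is curl-free in all of $R^2$ by (4.7). So it has no circulation around the body, and it is a gradient in $\Omega$. We write it as $-\nabla(p+\frac12|u|^2)$. By (1.2), $(u,p)$ solves the Navier–Stokes equations. Also, $u\to e_1$ uniformly.

*Step 5: the estimates.* On $\Gamma$ we have $\psi_y=0$. So $g=-\psi_s\,n$ is normal and has zero net flux. Its $C^{3/4}$ norm is at most $C\varepsilon$. As $C^{3/4}(\Gamma)\subset H^{1/2}(\Gamma)$, our choice of $\varepsilon_0$ ensures that $g\in\mathcal U_\delta$.

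The field $u-\nabla^\perp\psi_E$ is bounded by $C\varepsilon^3$, and so is the $L^2$ norm of its gradient. Parts (a), (c), and (d) now follow from Lemma 3.1, Proposition 3.3, and (4.5). For (c) we use $|A|\le C\varepsilon$ and $|F(\psi)|\le C/\varepsilon$ in $A$.

It remains to prove (b). At the fixed point, (4.6) improves to $\|v\|_X\le K\nu^{-6}\mathcal E$. Outside $B$, the field $u^\flat=e_1+b$ is a potential flow, with

$$u^\flat=e_1+\gamma x^\perp/|x|^2+O(|x|^{-2}).$$

It solves the Navier–Stokes equations with pressure $p^\flat=-\frac12|u^\flat|^2$. Its force integral equals $2\pi\gamma e_2$, as one sees by letting the radius of the circle tend to infinity.

On $\partial(2B)$ we have $\nabla(p+\frac12|u|^2)=\nu\nabla^\perp w-wu^\perp$. By the trace theorem, $p-p^\flat$ differs from a constant by at most $C\|v\|_X$ on this circle. The $C^1$ norm of $u-u^\flat=v$ obeys the same bound. Therefore

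$$|\mathcal F-2\pi\gamma e_2|\le K\nu^{-6}\mathcal E\le\exp(-\delta^m/\nu)$$

when $m$ is large. $\square$

## 5. Lower bounds.

*Proof of Theorem 2.* Let $\bar u(r)$ be the mean of $u$ over the circle $|x|=r$. We use the following estimate of Guillod, Korobkov, and Ren [6, Theorem 7 of the arXiv version], rescaled to viscosity $\nu$. If $u$ solves the steady Navier–Stokes equations in $r_1\le|x|\le r_2$, then

$$|\bar u(r_1)-\bar u(r_2)|\le C_*\Big(1+\frac{\nu}{r_1\max(|\bar u(r_1)|,|\bar u(r_2)|)}\Big)\|\nabla u\|_{L^2(r_1<|x|<r_2)},$$

where $C_*$ is universal.

Take $r_1$ to be the radius of $B$, and let $r_2\to\infty$. Since $|\bar u(r_1)|\le C(\delta_0+\|\nabla u\|_2)$, we obtain $1\le C(\delta_0+\|\nabla u\|_2)$.

Extend $u$ into the body with Dirichlet integral at most $C\delta_0^2$. The extended field satisfies $\int_{R^2}\det\nabla u=0$. Hence

$$J(u)/\nu=\int_\Omega\big(|\nabla u|^2-2\det\nabla u\big)\ge\|\nabla u\|_2^2-C\delta_0^2 .$$

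For small $\delta_0$ this is at least $c$. The upper bound on $J^*$ is Theorem 1(a). $\square$

*Proof of Theorem 3.* Constants may now depend on $I$. Put $E=1+\|u\|_{H^1(\Omega_B)}$. The field $u_\gamma$ is not a rigid motion. So for small $\theta$, Korn's inequality gives both $J(u)/\nu\ge c$ and

$$E^2\le CJ(u)/\nu. \tag{5.1}$$

Choose a thin coordinate rectangle $O\subset\Omega_B$ whose base is a proper subarc $I'\subset I$ on which $|U|$ is not constant. Choose a smooth function $\xi$, compactly supported in $O\cup I'$, with $\int_\Gamma U^2\xi_s\,ds\ne0$. Below, integrals and norms are taken over $O$.

By (1.2) and integration by parts,

$$\int\omega\,u\cdot\nabla\xi=-\int(u\otimes u):\nabla\nabla^\perp\xi+O(\delta^2).$$

The same computation for $u_\gamma$ gives

$$\int(u_\gamma\otimes u_\gamma):\nabla\nabla^\perp\xi=-\frac12\int_\Gamma U^2\xi_s\,ds\ne0 .$$

So for small $\theta$,

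$$\Big|\int\omega\,u\cdot\nabla\xi\Big|\ge c. \tag{5.2}$$

In $O$ write $u=\nabla^\perp\psi$, where $\psi\in H^2(O)$ is normalized so that $|\psi|\le C_1\delta$ on $I'$. Let $\lambda\in(0,1]$ satisfy $\lambda\ge2C_1\delta$. Then $\xi_\lambda=\xi\,(1-\beta(\psi/\lambda))$ has compact support in $\Omega$. Testing the vorticity equation with $\xi_\lambda$ and using $u\cdot\nabla\psi=0$, we get

$$\int\omega\,u\cdot\nabla\xi=\int\beta(\psi/\lambda)\,\omega\,u\cdot\nabla\xi-\nu\int\omega\,\Delta\xi_\lambda .$$

Here $|\Delta\xi_\lambda|\le C(1+|u|^2/\lambda^2+|\omega|/\lambda)$.

Let $\xi_1\ge0$ be a cutoff, supported in $O\cup I'$, that equals $1$ on the support of $\xi$. Multiply $\Delta\psi=\omega$ by $\xi_1$ times the truncation of $\psi$ at $\pm2\lambda$. This gives

$$\int_{\{|\psi|<2\lambda\}}\xi_1|u|^2\le C\lambda\,(1+\|\omega\|_1).$$

Combining these facts with (5.2), we arrive at

$$c\le E\big(\lambda(1+\|\omega\|_1)\big)^{1/2}+\frac{\nu E^2}\lambda+\frac\nu{\lambda^2}\int|\omega||u|^2 . \tag{5.3}$$

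To prove (2.1), note that $\|\omega\|_1\le CE$. Since $\|u\|_2\le C$, Ladyzhenskaya's inequality gives $\int|\omega||u|^2\le CE^2$. Thus

$$c\le(\lambda E^3)^{1/2}+\nu E^2/\lambda^2 .$$

Take $\lambda=2C_1\delta+\nu^{3/8}$. Then $E^2\ge c\min(\lambda^{-2/3},\lambda^2/\nu)=c\lambda^{-2/3}$, and (5.1) gives (2.1).

To prove (2.2), take $\lambda=2C_1\delta+C_M\nu^{1/2}$. Choose $C_M\ge1$ so large that the last term in (5.3), which is at most $M^3/C_M^2$, is less than $c/2$. If $\lambda>1$, then (2.2) follows from $J\ge c\nu$. Otherwise, since $\nu/\lambda\le\lambda$, we have

$$c/2\le\big((1+M)\lambda E^2\big)^{1/2}+\lambda E^2 .$$

So $E^2\ge c_M/\lambda$, and (5.1) gives (2.2). $\square$

## 6. Application to distributed control and to blow holes.

Fix an arc $I$ and the number $\theta$ from Theorem 3. Call a flow *$M$-attached* if

$$\|u-u_\gamma\|_{L^2(\Omega_B)}\le\theta,\qquad \|u\|_{L^\infty(\Omega_B)}+\|\operatorname{curl}u\|_{L^1(\Omega_B)}\le M .$$

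For large fixed $M$ and small $\delta$, the flows of Theorem 1 are $M$-attached. Since $\nu\le\delta^m$ implies $\nu^{1/2}\le\delta$, Theorems 1 and 3 give the following.

**Corollary 6.1.** *For $M$ large, $\delta$ small, and $\nu\le\delta^m$,*

$$c_M\,\frac\nu\delta\le\inf\{J(u):\ u\text{ is }M\text{-attached},\ g\in\mathcal U_\delta\}\le C\,\frac\nu\delta .$$

Now suppose, as in [7, §4], that the control acts through a fixed family of holes and that the rest of the wall is solid. Assume that the solid part contains an open arc $I$ on which $|U|$ is not constant. If $\Gamma$ is analytic, every open arc has this property. Theorem 3 with $\delta=0$ gives the next result.

**Corollary 6.2.** *Let $\nu\le\theta$, and let the velocities in the holes be arbitrary. Every flow with $\|u-u_\gamma\|_{L^2(\Omega_B)}\le\theta$ satisfies $J(u)\ge c\nu^{3/4}$. Every $M$-attached flow satisfies $J(u)\ge c_M\nu^{1/2}$.*

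So a fixed array of holes cannot keep the flow near potential flow at a cost of Stokes order, however strong the jets are. Arbitrarily weak distributed control can.

*Remark 1.* The control may vanish with the viscosity. Taking $\delta=\nu^{1/m}$ in Theorem 1 gives flows that converge to $u_\gamma$ in $L^2(\Omega_B)$ and satisfy $J\le C\nu^{1-1/m}$. The exponent $m$ produced by the proof is large. The bound (2.2) suggests that the law $\nu/\delta$ persists down to amplitudes of order $\nu^{1/2}$, but we have not proved this.

*Remark 2.* Sharpness in $\nu$, for fixed $\delta$, holds among all flows. Sharpness in $\delta$ is proved only among $M$-attached flows. As in [7], the minimization runs over all steady solutions, and we make no claim about their uniqueness or stability. The results are two-dimensional.
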